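# A Dichotomy for Online List Access with Ordering Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Pacut et al. showed that online list access in the paid exchange model remains 4-competitive under precedence constraints. We ask which other constraints on the order of the nodes can be tolerated. Fix any set of relations, each restricting the relative order of finitely many nodes. The relations may be imposed on arbitrary tuples of distinct nodes and must hold after every transposition.

We prove a dichotomy. Either every resulting instance is equivalent to one with precedence constraints, or there are instances with at most $n$ nodes on which every online algorithm has competitive ratio $\Omega(n^{1/32})$, even with randomization and unlimited computation. Two closure properties of the relations, under union and under intersection, decide which case occurs. A constant ratio is attainable exactly when both hold, and a deterministic ratio $O(\sqrt n)$ exactly when the first holds. When neither holds, the optimal deterministic and randomized ratios are $\Theta(n)$.

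## 1 Introduction

In the list access problem of Sleator and Tarjan [20], an online algorithm keeps $n$ nodes in a list. It pays the position of each requested node, and it may reorder the list to make later requests cheaper. Pacut, Vanerio, Addanki, Pourdamghani, Rétvári and Schmid [18] added constraints of the form "$x$ stays in front of $y$", which arise among packet classification rules. Their algorithm Move-Recursively-Forward is 4-competitive for every system of such constraints.

Precedence is only one way to restrict an order. A node may need one of two other nodes in front of it, or a majority of five. A node may have to separate two others. The order of one pair may restrict the order of another. Since precedence constraints cost so little, one might expect Move-Recursively-Forward to be the first of many competitive algorithms, each handling a richer kind of constraint.

This paper shows that the model of [18] is already the most general one of its kind. We consider all relations on the relative order of finitely many nodes. Every relation that is not a precedence constraint in disguise raises the worst-case competitive ratio from a constant to a polynomial in $n$. In particular, no set of relations has a logarithmic ratio.

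We first fix the model and state the classification. We then discuss earlier work and give a motivating example.

### 1.1 Preliminaries and Competitive Ratio

An online algorithm ALG is *$\alpha$-competitive* on an instance if
$$E[\mathrm{ALG}(\sigma)]\le \alpha\cdot \mathrm{OPT}(\sigma)+\beta$$
for all request sequences $\sigma$. Here OPT is the offline optimum, and $\beta$ may depend on the instance but not on $\sigma$. The adversary is oblivious [10]. Algorithms know all constraints in advance, and their running time is unrestricted.

Our lower bounds repeat a *phase* many times. Suppose that each phase costs the online algorithm at least $a$ in expectation, conditioned on its coins and on the earlier phases. Suppose also that an offline algorithm pays at most $b$ per phase, plus a one-time cost. Then the competitive ratio is at least $a/b$. When analyzing a phase we may therefore treat the algorithm as deterministic. Phases consist of *rounds*, and a round includes the rearrangement after its last request.

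### 1.2 Model

**The list and the costs.** Accessing the node at position $i$ costs $i$. After each access the algorithm may transpose neighboring nodes at cost 1 each. We write $x<y$ if $x$ is in front of $y$. A transposition moves exactly one node forward, which gives the following fact.

> $(*)$ If a node is at position $p$ and is accessed later, then its forward moves in the meantime and the access together cost at least $p$.

**The constraints.** A *relation* of arity $r$ is a nonempty set $R$ of linear orders of $r$ symbols. A *constraint* assigns $r$ distinct nodes to the symbols and requires their relative order to belong to $R$. A *language* $\Gamma$ is any set of relations.

A *$\Gamma$-instance* consists of a fixed set of nodes, any number of constraints with relations from $\Gamma$, and a *valid* initial list, that is, one satisfying all constraints. A transposition is *feasible* if it results in a valid list. As in [18], both ALG and OPT may perform only feasible transpositions.

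Besides precedence, two relations play a special role:
$$\mathrm{NotFirst}(x;y,z):\ \ y<x\ \text{ or }\ z<x,\qquad\qquad \mathrm{NotLast}(x;y,z):\ \ x<y\ \text{ or }\ x<z .$$

We write $\mathrm{det}_\Gamma(n)$ and $\mathrm{rand}_\Gamma(n)$ for the optimal deterministic and randomized ratios on the worst $\Gamma$-instance with at most $n$ nodes. An algorithm that never moves shows that $\mathrm{rand}_\Gamma(n)\le \mathrm{det}_\Gamma(n)\le n$.

**The closure properties.** Join two orders of $R$ if they differ by one transposition of neighbors. This splits $R$ into connected *components*. A *prefix set* of a component $C$ is the set of symbols in a possibly empty prefix of an order in $C$. We call $R$ *$\cup$-closed* if every component $C$ satisfies two conditions:

1. the union of two prefix sets of $C$ is a prefix set of $C$;
2. every order all of whose prefixes form prefix sets of $C$ belongs to $C$.

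We define *$\cap$-closed* in the same way, with intersection in place of union. Reversing all orders exchanges the two properties. A language has one of these properties if all its relations have it.

### 1.3 Our Contributions

**Theorem 1.1.** *Every language $\Gamma$ satisfies the bounds in its row of the following table. The constants in the lower bounds may depend on $\Gamma$.*

| $\cup$-closed | $\cap$-closed | $\mathrm{rand}_\Gamma(n)$ | $\mathrm{det}_\Gamma(n)$ |
|---|---|---|---|
| yes | yes | at most $4$ | at most $4$ |
| yes | no | $\Omega(n^{1/32})$ and $O(\sqrt n)$ | $\Omega(n^{1/32})$ and $O(\sqrt n)$ |
| no | yes | $\Omega(n^{1/32})$ | $\Omega(n^{3/4})$ |
| no | no | $\Theta(n)$ | $\Theta(n)$ |

*In the first row, the lists reachable in any instance are exactly the linear extensions of a partial order.*

All four rows occur at arity three. Examples are, in order, "$x$ lies between $y$ and $z$", NotFirst, NotLast, and "not $x<y<z$". We do not determine the exact exponents in the two middle rows. The $O(\sqrt n)$-competitive algorithm has an additive term $O(n^{5/2})$, and we do not claim that it runs in polynomial time.

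### 1.4 Novelty and Related Work

Without constraints, the deterministic ratio in the paid exchange model is at least 3 [19] and at most 3.3904 [4]. The closest work to ours is [18] and its continuation [1], which treat precedence constraints. We use one result from [18, Section 2]: *for every partial order on a fixed set of nodes, Move-Recursively-Forward is strictly 4-competitive on access requests.* We know of no earlier classification of ordering constraints for list access.

NotFirst is the OR-constraint of AND/OR scheduling [17], and the components of $\cup$-closed relations are antimatroids [15]. Berendsohn [6] showed that optimal sorting extends from partial orders to antimatroids. For list access, the same step loses a polynomial factor. Paging with general feasibility constraints is studied by Doron-Arad and Naor [11].

Classifying problems by their constraint language is standard in complexity theory. Bodirsky and Kára [9] did so for the satisfiability of ordering constraints. Closure properties of connected components were used by Gopalan et al. [13] for Boolean reconfiguration.

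Our polynomial lower bound rests on an online covering problem in monotone circuits. Its offline relative is hard to approximate [2], but this says nothing about algorithms with unlimited computation. A special case, online set cover, has a polylogarithmic ratio [3]. For another special case, directed Steiner network, Hoppenworth et al. [14] recently excluded polylogarithmic ratios unconditionally. We need a polynomial gap that survives when half of the requests may be ignored, and we give a self-contained construction.

Several ingredients adapt known ideas. The circuit encodes one coordinate at a time, as product codes do [12], and uses the expansion of a random code. The algorithm merges batches as in the logarithmic method [5]. The reduction to squares and hexagons in Section 5 is inspired by Tits's solution of the word problem for Coxeter groups [8, Section 3.3].

### 1.5 A Practical Motivation

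Consider three firewall rules. Rule $y$ accepts TCP traffic from a subnet $S$. Rule $z$ accepts TCP traffic to a host $T$. Rule $x$, placed after them, denies all traffic from $S$ to $T$. A dependency graph keeps both $y$ and $z$ in front of $x$, although either one suffices. The orders that preserve the policy are exactly those satisfying $\mathrm{NotFirst}(x;y,z)$.

Offline firewall optimization has long considered semantically equivalent reorderings [16]. It is therefore natural to look for a constraint format that is more expressive than a dependency graph and still supports a constant competitive ratio. Theorem 1.1 shows that no such format arises from adding relations that may be applied to arbitrary tuples.

## 2 Deterministic Algorithm

In this section $\Gamma$ is $\cup$-closed, and we design an $O(\sqrt n)$-competitive algorithm LEVELS. We first describe the lists that are *reachable* from the initial list by feasible transpositions.

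For each constraint, consider the component containing the initial order of its nodes. Let $\mathcal F$ be the family of node sets that meet the tuple of every constraint in a prefix set of this component. The family $\mathcal F$ is closed under union.

**Lemma 2.1.** *A list is reachable if and only if all its prefixes belong to $\mathcal F$. Any two reachable lists are connected by feasible transpositions, one for each pair of nodes that they order differently.*

*Proof.* A transposition either preserves the order of a tuple or transposes two neighbors in it. Hence every tuple stays in its initial component, and the prefixes of reachable lists belong to $\mathcal F$. Conversely, a list with all prefixes in $\mathcal F$ is valid, by condition 2.

Let $\pi$ and $\tau$ be two such lists. Starting from $\pi$, move the first node of $\tau$ to position 1, then its second node to position 2, and so on. Each prefix of an intermediate list is the union of a prefix of $\tau$ and a prefix of $\pi$, so all intermediate lists are valid. Exactly the differently ordered pairs are transposed, once each. ∎

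By reversal, the lemma also holds for $\cap$-closed languages. Precedence, NotFirst and NotLast each have a single component. So if an instance uses precedence and only one of the other two, the lemma applies to any two valid lists.

**Blocks.** A *block* is a prefix of a reachable list. A sequence of blocks *represents* a list as follows: concatenate the blocks, append the initial list, and keep only the first occurrence of each node. This list is reachable by Lemma 2.1. In particular, the union of several blocks is the node set of a block.

Inserting or deleting a block $B$ affects only pairs containing a node of $B$. It therefore costs at most $n|B|$ transpositions. For each node $v$, fix a smallest block $Q_v$ containing $v$. Every access to $v$ costs OPT at least $|Q_v|$.

**Algorithm LEVELS.** Let $s=\lceil\sqrt n\,\rceil$. An *epoch* ends as soon as $s$ distinct nodes have been requested in it. Level $\ell=0,1,\dots$ has capacity $k_\ell=2^{\ell+2}s$, and the last level is the first one with $k_\ell\ge n$.

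A time interval *fits* level $\ell$ if some block of size at most $k_\ell$ contains the requested node for all but at most $k_\ell$ of its requests. We call such a block a *witness*. Every interval fits the last level.

Level $\ell$ stores an interval $I_\ell$ of completed epochs and a witness $B_\ell$, both initially empty. The algorithm also stores some *hot blocks*. Its list is represented by the hot blocks in order of nondecreasing size, followed by $B_0,B_1,\dots$.

> **After the $s$-th request to $v$ in an epoch:** add $Q_v$ as a hot block.
>
> **At the end of an epoch:** delete all hot blocks and let $J$ be this epoch. For $\ell=0,1,\dots$, *update* level $\ell$:
> 1. Set $J\leftarrow I_\ell\cup J$.
> 2. If $J$ fits level $\ell$, store $J$ and a witness at this level, and stop.
> 3. Otherwise the level *overflows*: empty $I_\ell$ and $B_\ell$, and continue.

The intervals $I_0,I_1,\dots$ always partition the completed epochs, from newest to oldest.

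### 2.1 Analysis Overview

Let $u_\ell$ be the number of updates of level $\ell$. We compare both LEVELS and OPT with the quantity
$$\Psi=\sum_\ell u_\ell k_\ell^2 .$$
The $c$-th request to $v$ in an epoch has *type* $(v,c)$. It is *cold* if $c\le s$, and *hot* otherwise. Hot requests are served from hot blocks. A cold request is charged to the level that remembers the previous request of its type.

### 2.2 Bounding the Competitive Ratio

**Lemma 2.2.** $\mathrm{LEVELS}(\sigma)\le 4s\cdot\mathrm{OPT}(\sigma)+3s\Psi+n^2s$.

*Proof.* There are at most $s$ hot blocks at a time, so a hot request to $v$ costs at most $s|Q_v|$. All hot requests together cost at most $s\cdot\mathrm{OPT}$.

Let $M$ be the total size of all hot blocks ever created. Each was preceded by $s$ requests to its node, so $sM\le\mathrm{OPT}$. Inserting and deleting these blocks costs at most $2nM\le 2s\cdot\mathrm{OPT}$. An epoch has at most $s^2$ cold requests, so cold requests pay at most $s^2M\le s\cdot\mathrm{OPT}$ for passing hot blocks.

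It remains to bound the rest of the cost of cold requests, and the cost of updates. The first occurrences of the $ns$ cold types cost at most $n^2s$. For any other cold request, find the latest earlier epoch containing its type. Charge the request to the level $\ell$ whose interval currently contains that epoch.

From one update of level $\ell$ until the next, each type is charged to it at most once. Indeed, after such a charge the type occurs in an epoch later than $I_\ell$. At most $sk_\ell$ charged types have their node in $B_\ell$, and each costs at most $k_0+\dots+k_\ell\le 2k_\ell$. At most $k_\ell$ have their node outside $B_\ell$, and each costs at most $n$. Replacing $B_\ell$ costs at most $2nk_\ell$. Since $n\le sk_\ell/4$, the total per update is at most $2sk_\ell^2+3nk_\ell\le 3sk_\ell^2$. ∎

**Lemma 2.3.** $\Psi\le 96\cdot\mathrm{OPT}(\sigma)$.

*Proof.* By $(*)$, a completed epoch costs OPT at least $1+\dots+s\ge s^2/2$. Hence $u_0k_0^2\le 32\cdot\mathrm{OPT}$.

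We assign disjoint parts of OPT's cost to the levels. Level $\ell$ receives the transpositions of positions $p,p+1$ with $k_\ell/2\le p\le 3k_\ell/4$. It also receives $k_\ell/4$ from each access at a position $d>k_\ell/2$. The capacities are geometric, so the shares of one access sum to less than $d$.

Suppose that an interval $J$ overflows level $\ell$, and write $k=k_\ell$. We claim that the level receives at least $k^2/16$ during $J$. This is clear if OPT serves more than $k$ requests of $J$ beyond position $k/2$.

Otherwise, take the union of OPT's prefixes of length $k/2$ over all requests of $J$. It has more than $k$ nodes, since it would otherwise be a witness. More than $k/4$ of these nodes begin $J$ beyond position $3k/4$ and later reach position $k/2$. Each of them moves forward in at least $k/4$ transpositions assigned to level $\ell$. This proves the claim.

Level $\ell$ overflows $u_{\ell+1}$ times, on disjoint intervals. Thus $\sum_\ell u_{\ell+1}k_\ell^2\le16\cdot\mathrm{OPT}$, which gives $\sum_{\ell\ge1}u_\ell k_\ell^2\le 64\cdot\mathrm{OPT}$. ∎

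The two lemmas yield the result of this section.

**Theorem 2.4.** *For every $\cup$-closed language, LEVELS is $292\lceil\sqrt n\,\rceil$-competitive, with additive term $n^2\lceil\sqrt n\,\rceil$.*

## 3 Randomized Lower Bounds

We now show that NotFirst alone, or NotLast alone, forces a polynomial ratio when added to precedence constraints.

We say that $\mathrm{NotFirst}(x;y,z)$ and $\mathrm{NotLast}(x;y,z)$ *compare* the pairs $\{x,y\}$ and $\{x,z\}$. An instance built from these two relations and precedence is *sparse* if it has no more ternary constraints than nodes, and each pair is compared by at most two of them. Sparsity will be used in Section 5.

### 3.1 Analysis Overview

A *circuit* is an acyclic collection of gates. Each gate is either an AND of any number of other gates, possibly none, or an OR of two distinct gates. A set of gates is *supported* if it contains all inputs of each of its AND gates and some input of each of its OR gates. Unions of supported sets are supported.

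Suppose that *goal* gates $g_1,\dots,g_t$ arrive online. A *strategy with budget $u$* deterministically maintains supported sets $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_t$ of size at most $u$, where $X_i$ depends only on $g_1,\dots,g_i$. It *misses* $g_i$ if $g_i\notin X_i$.

**Theorem 3.1.** *Let $L\ge1$ be an integer and $\lambda=(3/2)^L$. There are a circuit with $N=\Theta(221184^L)$ gates, an even integer $u\le N$ with $u=\Omega(N)$, and a random sequence of $t=2^L$ distinct goals, such that:*

1. *the goals always lie in a supported set of size $O(N/\lambda)$;*
2. *every strategy with budget $u$ misses at least $t/2$ goals in expectation.*

The goals spell out a random message. A supported set that contains a goal must contain a large part of some encoding consistent with that goal. An offline algorithm uses one encoding for the whole message. An online strategy has to acquire a large part of a new encoding for most of the goals it covers.

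### 3.2 Constructing the Circuit

Let $U=24^L/4$, and let $\Sigma$ be an alphabet of size $\lceil 2U^{3/2}\rceil$. We write $[16]=\{1,\dots,16\}$.

**Lemma 3.2.** *There are maps $E_1,\dots,E_{16}:\Sigma^2\to\Sigma$ with the following property. For every $S\subseteq[16]\times\Sigma$ with $|S|\le U$, at most $|S|$ pairs $m\in\Sigma^2$ satisfy $(c,E_c(m))\in S$ for five or more indices $c$.*

*Proof.* The case $S=\emptyset$ is trivial. Choose all values independently and uniformly, and fix $S$ of size $j\ge1$. For a fixed $m$, the sixteen events $(c,E_c(m))\in S$ are independent, and their probabilities sum to $j/|\Sigma|$. So five or more occur with probability at most $(j/|\Sigma|)^5/120$.

The probability that some set of size $j$ has $j$ such pairs $m$ is at most
$$\left(\frac{16e|\Sigma|}{j}\right)^{j}\left(\frac{e|\Sigma|^2}{j}\right)^{j}\left(\frac{j^5}{120|\Sigma|^5}\right)^{j}\le\left(\frac{j^3}{|\Sigma|^2}\right)^{j}\le 4^{-j},$$
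since $16e^2<120$. These probabilities sum to less than 1. ∎

**Symbol and pair gates.** Layer $j\in\{0,\dots,L\}$ has a *symbol gate* $\mathrm{sym}(y,x,a)$ for every $y\in[16]^j$, $x\in\{0,1\}^{L-j}$ and $a\in\Sigma$. We call $y$ its *address*.

For $j<L$, $y\in[16]^j$, $x\in\{0,1\}^{L-j-1}$, $m=(m_0,m_1)\in\Sigma^2$ and $b\in\{0,1\}$, define
$$\mathrm{pair}(y,x,m)=\bigwedge_{c\in[16]}\mathrm{sym}(yc,x,E_c(m)),\qquad \mathrm{sym}(y,bx,a)=\bigvee_{m:\ m_b=a}\mathrm{pair}(y,x,m).$$
Each large OR is implemented by a balanced tree of binary OR gates. So far there are $\Theta(16^L|\Sigma|^2)$ gates.

**Ballast.** The $M=16^L|\Sigma|$ symbol gates of layer $L$ are the *leaves*. Put
$$w=8\left\lceil 16^L|\Sigma|^2/U\right\rceil,\qquad u=Uw/4 .$$
Add a set $Z$ of $Uw$ gates without inputs. Make each leaf the AND of at most $w$ gates of $Z$, in such a way that any $U$ leaves together have more than $u$ distinct inputs.

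Such a choice exists. Let each leaf draw $w$ inputs independently and uniformly. Take a union bound over the sets of $U$ leaves and the subsets of $Z$ of size $u$. The failure probability is at most $M^U2^{Uw}4^{-Uw}$, which is less than 1 because $2^w>M$.

The total number of gates is $N=\Theta(16^L24^{3L})=\Theta(221184^L)$, and $u=\Theta(N)$. *A supported set of size at most $u$ contains fewer than $U$ leaves.*

**The goals.** Choose $a_x\in\Sigma$ independently and uniformly for all $x\in\{0,1\}^L$. The goals are the gates $\mathrm{sym}(\varepsilon,x,a_x)$ in lexicographic order of $x$, where $\varepsilon$ is the empty string.

**Cheap gates.** Fix a set $A$ of at most $U$ leaves. A leaf is *cheap* if it belongs to $A$. A pair gate is cheap if at least five of its inputs are cheap. A symbol gate of a layer $j<L$ is cheap if one of the pair gates in its OR is cheap.

**Lemma 3.3.** *The following hold for every layer $j$.*

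1. *For each $x\in\{0,1\}^{L-j}$, at most $|A|$ of the gates $\mathrm{sym}(\cdot,x,\cdot)$ are cheap.*
2. *If a supported set contains a gate $\mathrm{sym}(y,x,a)$ of layer $j$ that is not cheap, then it contains at least $12^{L-j}$ leaves outside $A$ whose addresses extend $y$.*

*Proof.* Both claims are immediate for $j=L$, and we use downward induction.

For the first claim, fix $x\in\{0,1\}^{L-j-1}$ and a bit $b$. For $y\in[16]^j$, let $S_y$ be the set of all $(c,a)$ such that $\mathrm{sym}(yc,x,a)$ is cheap. By induction, $\sum_y|S_y|\le|A|\le U$. By Lemma 3.2, at most $|S_y|$ gates $\mathrm{pair}(y,x,\cdot)$ are cheap. Each of them occurs in the OR of exactly one gate $\mathrm{sym}(y,bx,\cdot)$. Summing over $y$ proves the claim.

For the second claim, the supported set contains one of the pair gates in the OR, together with its sixteen inputs. This pair gate is not cheap, so at least twelve of its inputs are not cheap. Their addresses are distinct, so the sets of leaves that they supply by induction are disjoint. ∎

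*Proof of Theorem 3.1.* For part 1, define
$$\mathrm{val}(\varepsilon,x)=a_x,\qquad \mathrm{val}(yc,x)=E_c\big(\mathrm{val}(y,0x),\mathrm{val}(y,1x)\big).$$
Take all gates $\mathrm{sym}(y,x,\mathrm{val}(y,x))$ and all gates $\mathrm{pair}(y,x,(\mathrm{val}(y,0x),\mathrm{val}(y,1x)))$. Add the paths connecting them in the OR trees, and the inputs of the $16^L$ chosen leaves. This set is supported and contains the goals. Its size is
$$O\big(16^L(\log|\Sigma|+w)\big)=O(16^LN/U)=O(N/\lambda).$$

For part 2, define cheapness at step $i$ using the set $A$ of leaves of $X_{i-1}$. The random symbol of $g_i$ is independent of $A$. By Lemma 3.3(1), the goal $g_i$ is cheap with probability at most $U/|\Sigma|\le1/4$.

If $g_i$ is neither cheap nor missed, then by Lemma 3.3(2) the strategy gains at least $12^L$ leaves in step $i$. It gains fewer than $U=12^Lt/4$ leaves in total, so this happens fewer than $t/4$ times. Hence the expected number of goals that are not missed is at most $t/2$. ∎

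### 3.3 Bounding the Competitive Ratio

**Theorem 3.4.** *There are sparse instances with at most $n$ nodes, using only precedence and NotFirst, whose randomized competitive ratio is $\Omega(n^{1/32})$. The same holds with NotLast in place of NotFirst.*

*Proof.* In both cases we obtain ratio $\Omega(\lambda)$ with $O(\lambda N)=O(331776^L)$ nodes. This suffices, because $(3/2)^{32}>331776$. Let $\rho=\lceil N/t\rceil$, so that $u\le\rho t\le 2N$. Each phase draws fresh goals. Let $X$ be a supported set of size $k=O(N/\lambda)$ containing them.

In each case we derive increasing supported sets $Y_1,\dots,Y_t$ from the online algorithm. They define a strategy with budget $u$: set $X_i=Y_i$ if $|Y_i|\le u$, and $X_i=X_{i-1}$ otherwise. Let $\mu\in[0,1]$ be the fraction of goals that this strategy misses. Then $E[\mu]\ge1/2$.

*NotFirst.* The nodes are the gates, initially in topological order. Each AND gate must follow its inputs. An OR gate $x$ with inputs $y,z$ must satisfy $\mathrm{NotFirst}(x;y,z)$. The instance is sparse, and prefixes of valid lists are supported. Round $i$ consists of $\rho$ requests to $g_i$.

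The offline algorithm moves $X$ to the front in topological order and serves the phase there. It pays at most $kN+\rho tk=O(N^2/\lambda)$.

Let $Y_i$ be the set of nodes that have occupied one of the first $u/2$ positions of the online list during the phase, up to the end of round $i$. If $|Y_t|>u$, then, since these nodes start at distinct positions, they make at least $\sum_{j=u/2+1}^{u}(j-u/2)\ge u^2/8$ forward moves. Otherwise each missed goal costs at least $\rho u/2\ge u^2/(2t)$. Either way the phase costs at least $\mu u^2/8$, which is $\Omega(N^2)$ in expectation.

*NotLast.* We reverse the circuit constraints. Each AND gate must precede its inputs, and an OR gate $x$ with inputs $y,z$ must satisfy $\mathrm{NotLast}(x;y,z)$. Add a *wall*, a precedence chain of $h=\lceil\lambda N\rceil$ nodes with last node $W$. For each gate $g$, add a *trigger* $r_g$ and the constraint $\mathrm{NotLast}(W;g,r_g)$. The instance is sparse. In a valid list, the gates behind $W$ form a supported set.

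The initial list consists of the gates in reverse topological order, then the wall, then the triggers. Round $i$ consists of $\rho$ requests to $r_{g_i}$. After round $t$, the phase requests every gate once.

The offline algorithm moves the gates of $X$ directly behind the wall, keeping their order, and moves the $t$ requested triggers to the front. The resulting list is valid, and by Lemma 2.1 it can be reached at cost $O(kh)$. The rounds then cost at most $\rho t\cdot t\le2Nk$. Finally the algorithm restores the initial list and serves the gates at cost at most $N^2$. The total is $O(N^2)$.

Let $Y_i$ be the set of gates that have been behind $W$ in the online list during the phase, up to the end of round $i$. By $(*)$, each gate of $Y_t$ costs at least $h$, so the phase costs at least $hu$ if $|Y_t|>u$. Otherwise, the trigger of each missed goal stays behind $W$ throughout its round, at a cost of at least $\rho h\ge hu/t$. Either way the phase costs at least $\mu hu$, which is $\Omega(\lambda N^2)$ in expectation. ∎

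## 4 Stronger Lower Bounds

We give two further constructions. The first separates NotLast from NotFirst for deterministic algorithms. The second shows that when both relations are available, never moving is optimal up to a constant factor.

### 4.1 Deterministic Algorithms and NotLast

**Theorem 4.1.** *There are sparse instances with at most $n$ nodes, using only precedence and NotLast, whose deterministic competitive ratio is $\Omega(n^{3/4})$.*

*Proof.* Let $q$ be even and $h=q^4$. Take a simple $q$-regular bipartite graph with $q^2$ vertices on each side. Its vertices are nodes of the list, called *triggers*. Add a wall, a precedence chain of $2h$ nodes, with $h$-th node $W'$ and last node $W$.

For each of the $q^3$ edges $e=ab$, add a precedence chain $K_e$ of $q$ nodes with last node $z_e$, a node $o_e$, and the constraints
$$\mathrm{NotLast}(o_e;a,W'),\qquad \mathrm{NotLast}(z_e;o_e,b).$$
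Thus, *if both $a$ and $b$ precede $W'$, then all of $K_e$ precedes $W'$.*

Finally, take a balanced binary tree with root $W$ whose leaves are the first nodes of the chains $K_e$. Its other inner nodes are new. Each inner node $x$ with children $y,z$ must satisfy $\mathrm{NotLast}(x;y,z)$. Thus, *in every valid list some chain $K_e$ lies entirely behind $W$.* The instance is sparse and has $\Theta(q^4)$ nodes. Any of the offline lists described below serves as the initial list.

In each round, the adversary picks an edge $e=ab$ whose chain is behind $W$ in the online list, and requests $a,b$ alternately, $q$ times each. Suppose that both triggers precede $W'$ at some moment of the round. Then each node of $K_e$ has overtaken at least $h$ wall nodes. Otherwise, whenever $a$ is served, one of $a,b$ is behind $W'$, and by $(*)$ this pair of requests costs at least $h$. So every round costs at least $qh$, and a phase of $q^3/2$ rounds costs at least $q^8/2$.

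We turn to the offline cost. At least $q^3/2$ edges are not picked in the phase, and each picked edge meets at most $2q$ edges. Hence some unpicked edge $f=a'b'$ meets the picked edge in at most $2q$ rounds. The offline list has the following parts, in order:

1. all triggers except one endpoint of $f$;
2. the inner tree nodes off the path from $W$ to $K_f$, parents before children;
3. $K_e$ followed by $o_e$, for every $e\neq f$;
4. the wall, the remaining inner nodes of the path, and $K_f$;
5. the omitted endpoint.

If the omitted endpoint is $a'$, place $o_f$ directly in front of it. If it is $b'$, place $o_f$ directly in front of the wall. Both lists are valid.

Parts 2 and 3 follow a fixed order, so changing $f$ between phases moves only $O(q)$ nodes. By Lemma 2.1 this costs $O(q^5)$. Before a round that requests the omitted endpoint, the algorithm omits the other endpoint instead. This happens at most $2q$ times and costs $O(q^4)$ each time. In each round it moves the two requested triggers to the front and serves the requests, at cost $O(q^2)$. The phase costs $O(q^5)$, so the ratio is $\Omega(q^3)$. ∎

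### 4.2 Combining NotFirst and NotLast

**Theorem 4.2.** *There are sparse instances with at most $n$ nodes, using precedence, NotFirst and NotLast, whose randomized competitive ratio is $\Omega(n)$.*

*Proof.* We store $m$ bits in the list, in such a way that rewriting one bit costs about as much as rewriting all of them.

Take three precedence chains $H,A,B$ of $m$ nodes each, and a node $f$. For each $i\le m$, take nodes $p_i^0,p_i^1,c_i,o_i$ and two goals $g_i^0,g_i^1$. The last node $H_m$ must precede $A_1$, $B_1$ and all $p_i^b$. The node $f$ must precede all goals. For all $i$ and $b$, impose
$$\begin{aligned}&\mathrm{NotFirst}(o_i;p_i^0,p_i^1),&&\mathrm{NotLast}(c_i;p_i^0,p_i^1),&&\text{(a)}\\&\mathrm{NotFirst}(c_i;o_i,B_m),&&\mathrm{NotLast}(o_i;c_i,A_1),&&\text{(b)}\\&\mathrm{NotLast}(p_i^b;g_i^b,p_i^{1-b}),&&\mathrm{NotLast}(A_m;f,B_1).&&\text{(c)}\end{aligned}$$
The instance is sparse and has $9m+1$ nodes. We say that *bit $i$ equals $b$* if $p_i^b<p_i^{1-b}$.

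*Reading a bit.* Suppose that $g_i^b$ is among the first $m$ nodes. Then both $g_i^b$ and $f$ precede $H_m$. By (c), bit $i$ equals $b$, and all of $A$ precedes all of $B$.

*Writing a bit.* When $p_i^0$ and $p_i^1$ are transposed, they are neighbors. By (a), $c_i$ precedes both and $o_i$ follows both. By (b), $B_m<c_i<o_i<A_1$, so all of $B$ precedes all of $A$.

A phase has $m$ rounds. Round $i$ draws a fresh uniform bit $b_i$ and requests $g_i^{b_i}$ exactly $m$ times. With probability $1/2$, bit $i$ of the online list differs from $b_i$ when the round starts. In this case, either every request costs more than $m$, or the algorithm writes the bit and later reads it. The latter takes $m^2$ transpositions between $A$ and $B$. So a phase costs at least $m^3/2$ in expectation.

Initially and between phases, the offline list is $H,A,G,B,f$, followed by the goals. Here $G$ consists of one segment $p_i^b\,o_i\,c_i\,p_i^{1-b}$ for each $i$, where $b$ is the current value of bit $i$. The order within a segment satisfies (a) and (b), wherever $A$ and $B$ are. The constraints (c) hold as long as $f$ and the goals are at the end.

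The offline algorithm first changes $A,G,B$ into $B,G,A$, at cost $O(m^2)$. Now (b) holds for every order within the segments. Writing $p=p_i^b$ and $\bar p=p_i^{1-b}$, it can flip bit $i$ while respecting (a):
$$poc\bar p\to pco\bar p\to cpo\bar p\to cp\bar po\to c\bar ppo\to c\bar pop\to \bar pcop\to \bar pocp .$$
It sets every bit $i$ to $b_i$, restores $A,G,B$, and moves $f$ to the front. For each round it brings the goal to position 2, serves the requests, and returns the goal. Finally it returns $f$. The phase costs $O(m^2)$, so the ratio is $\Omega(m)$. ∎

## 5 Handling Arbitrary Relations

It remains to show that a relation without one of the closure properties can simulate the constraints used above. We first locate the failure among at most four symbols. We then build a frame that holds the other symbols in place.

### 5.1 Local Defects

We define three kinds of defects of a relation $R$.

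- A *square defect* is an order with two disjoint pairs of neighbors, such that exactly three of the four orders obtained by orienting these pairs belong to $R$.
- A *last-defect* is an order with three consecutive symbols $x,y,z$ and the following property. Among the six orders obtained by permuting them, the four in which $x$ is not the last of the three belong to $R$, and at least one of the other two does not.
- A *first-defect* is the mirror image of a last-defect.

**Lemma 5.1.** *A relation with no square defect and no last-defect is $\cup$-closed. A relation with no square defect and no first-defect is $\cap$-closed.*

*Proof.* By reversal, it suffices to prove the first statement. Fix a component $C$.

*Step 1: if some order in $C$ begins with $v$, then in every $\pi\in C$ the symbol $v$ can slide to the front without leaving $R$.*

Since $C$ is connected, it is enough to transfer this property from an order $\pi'$ to a neighbor $\pi\in C$. This is clear if their transposition involves $v$. Otherwise $\pi'$ contains $xy$ where $\pi$ contains $yx$. Slide $v$ forward in both orders together.

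When $v$ passes a symbol other than $x$ and $y$, three orders of a square are known to be in $R$, and hence so is the fourth. When $v$ reaches the pair, the orders with $xyv$, $xvy$, $vxy$ and $yxv$ are known to be in $R$. These are the four in which $x$ is not last. Hence the orders with $yvx$ and $vyx$ are in $R$ as well, and the slide continues.

*Step 2: if $\tau,\pi\in C$ and $\alpha$ is a prefix of $\tau$, then $\alpha(\pi\setminus\alpha)\in C$.* Here $\pi\setminus\alpha$ is $\pi$ with the symbols of $\alpha$ deleted.

We use induction on the arity. We may assume that $\alpha$ is nonempty and begins with $v$. The relation $R_v=\{\omega: v\omega\in R\}$ also has no square defect and no last-defect. By Step 1, deleting $v$ maps $C$ into $R_v$. It maps neighbors to equal or neighboring orders, so $\tau\setminus v$ and $\pi\setminus v$ lie in one component of $R_v$. Apply the induction hypothesis there and put $v$ back in front. The resulting order is connected to $\tau$ within $R$.

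*Step 3: the two conditions hold.*

The union of $\alpha$ with any prefix of $\pi$ is a prefix of $\alpha(\pi\setminus\alpha)$, which gives condition 1. For condition 2, let $\omega$ be an order whose prefixes all form prefix sets of $C$. Start from any order in $C$, and use Step 2 to bring these sets to the front, from the largest to the smallest. The larger sets remain prefixes, so the final order is $\omega$. ∎

### 5.2 Simulating the Three Relations

**Lemma 5.2.** *Let $R$ be a relation of arity $r$ that excludes some order, and let $P$ be a nonempty partial order. Extend $P$ to a partial order*
$$Q:\qquad \text{head}<C_1<P<C_3<\text{tail},$$
*where $C_1$ and $C_3$ are chains of at least $r$ nodes, and the head and the tail are antichains. For suitable sizes of the head and the tail, both smaller than $r$, there is a set of $R$-constraints such that:*

1. *every linear extension of $Q$ satisfies all of them;*
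2. *every transposition that leaves the set of linear extensions of $Q$ violates one of them.*

*Proof.* Call $i$ an *exit* if transposing positions $i$ and $i+1$ takes some order of $R$ out of $R$. Exits exist, because $R$ is neither empty nor complete. Let $a$ be the smallest exit and $b$ the largest. Membership in $R$ is then invariant under permuting the first $a$ positions, and under permuting the last $r-b$ positions. Give the head $a$ nodes and the tail $r-b$ nodes.

A transposition leaves the linear extensions only if it exchanges a covering pair $x<y$ of $Q$. We add one constraint for each such pair.

Suppose first that $y$ lies neither in $C_3$ nor in the tail. Take an order $\pi\in R$ that witnesses the exit $a$. To its symbols, from left to right, assign $a-1$ head nodes other than $x$, then $x$, then $y$, and then the first $r-a-1$ nodes of $C_3$.

In every linear extension of $Q$, these nodes are ordered as in $\pi$, up to a permutation of the first $a$ positions. So the constraint holds. If $x$ and $y$ are neighbors in the list and are transposed, the resulting order is $\pi$ with positions $a$ and $a+1$ transposed, up to a permutation of the first $a-1$ positions. So the constraint fails.

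If $y$ lies in $C_3$ or in the tail, then $x$ lies neither in $C_1$ nor in the head. The mirrored construction, using the exit $b$, applies. ∎

**Lemma 5.3.** *Let $\mathcal I$ be a sparse instance with $n$ nodes and at least one ternary constraint. Suppose that $\Gamma$ is not $\cup$-closed if $\mathcal I$ uses NotLast, and that $\Gamma$ is not $\cap$-closed if $\mathcal I$ uses NotFirst. Then there is a $\Gamma$-instance with at most $3n+O(1)$ nodes whose deterministic and randomized ratios are at least a constant fraction of those of $\mathcal I$. The constants depend only on $\Gamma$.*

*Proof.* We use Lemma 5.1 to choose at most two relations from $\Gamma$. For NotLast, choose one with a square defect or a last-defect. For NotFirst, choose one with a square defect or a first-defect. Let $r\ge3$ be the largest arity chosen.

For every ternary constraint of $\mathcal I$, create a *flag*, a pair of incomparable nodes. By Lemma 5.2, we can confine the list to the linear extensions of
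$$\text{head}<C_1<V<C_2<\text{flag}_1<\text{flag}_2<\dots<C_3<\text{tail}.$$
Here $V$ is the node set of $\mathcal I$ with its own precedence constraints, and $C_1,C_2,C_3$ are chains of $r$ nodes. We now express each ternary constraint.

*Using a last-defect.* To express $\mathrm{NotLast}(x;y,z)$, assign these three nodes to the three symbols of the defect. Assign nodes of $C_1$ to the earlier symbols and nodes of $C_2$ to the later ones, in order. The resulting constraint allows the four orders in which $x$ is not last, and it forbids at least one of the other two. A second copy, with $y$ and $z$ exchanged, forbids the remaining one. A first-defect expresses NotFirst in the same way. In these cases the flag is unused.

*Using a square defect.* Assign two nodes of $V$ to the first pair of the defect, and a flag to the second. Assign nodes of $C_1$, $C_2$ and $C_3$ to the symbols before, between and after the pairs, in order. The resulting constraint forbids exactly one combination of orientations of the two pairs. By choosing the assignment within each pair, we can make it any combination we wish.

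A ternary constraint is a disjunction $\varphi_0\vee\varphi_1$ of two comparisons. Call the two orientations of its flag 0 and 1. For $j=0,1$, forbid that the flag is $j$ while $\varphi_j$ is false.

The initial list orders $V$ as in $\mathcal I$ and sets each used flag to a true comparison. Every reachable list then restricts to a valid list of $\mathcal I$. Hence an online algorithm for the new instance yields one for $\mathcal I$ whose cost is no larger.

Conversely, consider an offline solution for $\mathcal I$. Suppose that one of its transpositions is about to falsify the comparison selected by a flag. The other comparison of that constraint concerns a different pair and is true afterwards. It is therefore already true, and the flag can be flipped first. By sparsity, each transposition needs at most two flips. Each access costs at most $2r$ more than in $\mathcal I$. So the optimum grows by a factor of at most $2r+1$. ∎

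### 5.3 Completing the Classification

*Proof of Theorem 1.1.* Suppose that $\Gamma$ has both closure properties. Then the family $\mathcal F$ of Section 2 is closed under union and intersection. Following Birkhoff [7], put $x\preceq y$ if every set of $\mathcal F$ containing $y$ also contains $x$. This is a partial order, since the prefixes of the initial list separate any two nodes.

Every set of $\mathcal F$ is downward closed. Conversely, $\{x:x\preceq y\}$ is an intersection of sets of $\mathcal F$, and every downward closed set is a union of such sets. By Lemma 2.1, the reachable lists are exactly the linear extensions of $\preceq$. Move-Recursively-Forward is therefore 4-competitive [18].

In the second row, the upper bound is Theorem 2.4. The lower bound follows from Lemma 5.3 and the NotFirst case of Theorem 3.4.

In the third row, Lemma 5.3 transfers both the NotLast case of Theorem 3.4 and Theorem 4.1.

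In the fourth row, Lemma 5.3 transfers Theorem 4.2, and never moving gives the matching upper bound. ∎

## 6 Conclusions and Future Directions

Among ordering relations that can be imposed on arbitrary tuples and must hold after every transposition, only those equivalent to precedence constraints admit a subpolynomial competitive ratio. Union closure marks a second threshold: the deterministic ratio is $O(\sqrt n)$ with it and $\Omega(n^{3/4})$ without it.

The exact exponents for NotFirst and NotLast remain open, and we have not optimized the exponent $1/32$. We also do not know whether every $\cap$-closed language admits a randomized ratio $o(n)$. For applications, a natural next step is to restrict how constraints may overlap, since the dichotomy concerns worst-case instances of a language.
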